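# A short proof of global convergence for an exponential penalty scheme in linearly constrained optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Martínez, Pilotta and Raydan minimize a continuously differentiable function subject to $Ax=b$, $x\ge 0$ by combining a spectral gradient method with an exponential penalty on the bounds. Their main theorem says that limit points of the outer iterates are stationary. It requires a strictly positive feasible point, and matrices in the inner stopping test that are uniformly positive definite and bounded on the null space of $A$. We give a short, self-contained proof, in which feasibility and stationarity follow together from the limit of one inequality. No infeasibility problem, auxiliary linear program or constraint qualification is involved. The proof needs only a nonempty feasible set, and matrices that are positive definite and uniformly bounded above on the null space.

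**Key words:** Linear constraints, exponential penalty, augmented Lagrangian, global convergence.

## 1 Introduction

Exponential penalty functions have been used in multiplier methods since the work of Kort and Bertsekas [10]. Martínez, Pilotta and Raydan [12] employed one of them to extend spectral gradient methods to the problem

$$\text{Minimize } f(x) \ \text{ subject to } \ x\in\Omega\equiv\{x\in\mathbb R^n \mid Ax=b,\ x\ge 0\}, \tag{1}$$

where $f\in C^1(\mathbb R^n)$ and $A\in\mathbb R^{m\times n}$. Their main result [12, Theorem 3] assumes that $\Omega$ contains a strictly positive point, and relies on a standing eigenvalue condition on the quasi-Newton matrices. It states that every limit point $x^*$ of the outer iterates is *stationary*, that is,

$$x^*\in\Omega \quad\text{and}\quad \langle\nabla f(x^*),z-x^*\rangle\ge 0 \ \text{ for all } z\in\Omega. \tag{2}$$

The proof in [12] first shows that $x^*$ minimizes a weighted measure of infeasibility, and deduces feasibility and asymptotic complementarity. It then extracts $n$ nested subsequences and identifies the iterates as solutions of perturbed linear programs. This gives (2) for $z>0$, and an approximation argument gives it for all $z\in\Omega$.

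The argument that is now standard for methods of this kind has three stages. See [6, Chapter 6] and, for a recent account, [4, Section 3]. First, limit points are shown to be stationary for an infeasibility problem, hence feasible if the constraints are convex and consistent. Second, feasible limit points are shown to satisfy approximate KKT conditions. Each of these stages treats bounded and unbounded penalty parameters separately. Third, a constraint qualification such as that of [1] is used to pass to the limit. For linear constraints, this last stage rests on the closedness of finitely generated cones and needs no strictly positive point. Nonquadratic penalties are analyzed under constraint qualifications in [3, 5, 7]. For the quadratic penalty and convex constraints, Kanzow and Steck obtain a variational inequality like (2), again after a separate feasibility result [9, Lemma 6.2 and Theorem 6.3].

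Here we replace these stages by one passage to the limit. The stopping test bounds $\langle\nabla f(x^k),x^k-z\rangle$ from above, up to a vanishing error, by a sum with one term for each bound. A bound satisfied at $x^*$ contributes at most zero in the limit. A violated bound would contribute $-\infty$, which is impossible. Both assertions in (2) follow. The only preparation is the observation that, in this scheme, the penalty parameter tends to infinity unless $x^*=0$.

Testing a penalized problem against a feasible point is a classical device for variational inequalities. See Lions [11, Chapter 3] and the proof of [9, Theorem 4.4]. In those arguments the penalty vanishes on the feasible set and its parameter is sent to infinity in advance, neither of which is the case here. Deriving optimality from products of multipliers and constraint values is also a known idea [2, 8]. Our contribution is the combination of these devices with the observation above, and the resulting simplification.

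Section 2 describes the scheme and the hypothesis on the matrices. Section 3 contains the proof, which uses no result from the works cited. Section 4 comments on its scope.

## 2 The exponential penalty scheme

The penalty function of [12] is

$$\varphi(t)=\begin{cases} e^t & \text{if } t\le 0,\\ 1+t+\tfrac12t^2 & \text{if } t>0.\end{cases}$$

We use only the following properties:

$$\varphi' \text{ is continuous, positive and increasing},\quad \varphi'(0)=1,\quad \lim_{t\to-\infty}\varphi'(t)=0,\quad \lim_{t\to\infty}\varphi'(t)=\infty. \tag{3}$$

The scheme below is Algorithm 4 of [12], with the inner solver left unspecified.

**Algorithm 1.** *Outer iterations*

The data are $\rho_0>0$, $0<\mu_{\min}<\mu_{\max}<\infty$, $\tau\in(0,1)$, $\eta>1$ and positive tolerances $\varepsilon_k\to0$. Put $\sigma_0=0$. For $k=0,1,2,\dots$, perform the following steps.

**Step 1.** Select $\mu^k\in[\mu_{\min},\mu_{\max}]^n$ and form

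$$F_k(x)=f(x)+\frac1{\rho_k}\sum_{i=1}^n\mu_i^k\,\varphi(-\rho_kx_i).$$

**Step 2.** Run the inner solver until it produces a point $x^k$ with $Ax^k=b$, and a symmetric matrix $B_k$, such that the solution $d_k$ of

$$\text{Minimize } \tfrac12d^TB_kd+\nabla F_k(x^k)^Td \ \text{ subject to } \ Ad=0 \tag{4}$$

satisfies $\|d_k\|\le\varepsilon_k$.

**Step 3.** Form the multiplier estimates $\underline\mu_i^k=\mu_i^k\,\varphi'(-\rho_kx_i^k)$, $i=1,\dots,n$.

**Step 4.** Put $\sigma_{k+1}=\max_i|\min\{\underline\mu_i^k,x_i^k\}|$.

**Step 5.** Take $\rho_{k+1}=\rho_k$ when $\sigma_{k+1}\le\tau\sigma_k$, and $\rho_{k+1}=\eta\rho_k$ otherwise.

Observe that $\underline\mu^k>0$ and $\nabla F_k(x^k)=\nabla f(x^k)-\underline\mu^k$. Throughout, $\|\cdot\|$ is the Euclidean norm.

**Assumption 1.** *The matrices $B_k$ are positive definite on the null space of $A$, and there is a constant $L$ such that, for all $k$,*

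$$|\langle B_ku,v\rangle|\le L\|u\|\|v\| \quad\text{whenever } Au=Av=0.$$

**Remarks**

1. Assumption 1 follows from the standing hypothesis of [12]. There, the columns of $Z$ are a basis of the null space of $A$, and the eigenvalues of the matrices $Z^TB_kZ$ lie in a fixed interval $[c_1,c_2]\subset(0,\infty)$. So one may take $L=c_2/s^2$, where $s$ is the smallest singular value of $Z$. This hypothesis is not repeated in the statement of [12, Theorem 3], but enters its proof through [12, Lemma 1]. An example in Section 4 shows that the upper bound cannot simply be omitted.

2. In [12], bounded level sets are assumed so that the inner solver terminates. The theorem concerns a sequence that has already been generated, so we do not need that assumption.

## 3 Global convergence

In this section, $\{x^k\}$ is generated by Algorithm 1 and $K$ is an infinite set of indices with $\lim_{k\in K}x^k=x^*$. The following lemma is all that we need from Steps 4 and 5.

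**Lemma 1.** *If $x^*\neq0$, then $\rho_k\to\infty$.*

*Proof.* Suppose that $\rho_k\not\to\infty$. By Step 5, for all large $k$ the parameter $\rho_k$ equals a constant $\bar\rho$ and $\sigma_{k+1}\le\tau\sigma_k$. Hence $\min\{\underline\mu_i^k,x_i^k\}\to0$ for each $i$. But

$$\liminf_{k\in K}\underline\mu_i^k\ \ge\ \mu_{\min}\,\varphi'(-\bar\rho x_i^*)\ >\ 0.$$

So the minimum equals $x_i^k$ for large $k\in K$, and $x^*=0$. $\square$

**Theorem 1.** *If $\Omega\neq\emptyset$ and Assumption 1 holds, then $x^*$ is a stationary point of (1).*

*Proof.* All limits are taken for $k\in K$. Fix any $z\in\Omega$. Since $d_k$ solves (4), the vector $B_kd_k+\nabla f(x^k)-\underline\mu^k$ is orthogonal to the null space of $A$, which contains $x^k-z$. As $\langle\underline\mu^k,z\rangle\ge0$, we obtain

$$\langle\nabla f(x^k)+B_kd_k,\ x^k-z\rangle\ =\ \langle\underline\mu^k,\ x^k-z\rangle\ \le\ \sum_{i=1}^n\underline\mu_i^kx_i^k. \tag{5}$$

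The left-hand side converges to $\langle\nabla f(x^*),x^*-z\rangle$, because $|\langle B_kd_k,x^k-z\rangle|\le L\varepsilon_k\|x^k-z\|\to0$.

On the right-hand side, $\underline\mu_i^k=\mu_i^k\varphi'(-\rho_kx_i^k)$ with $\mu_i^k\in[\mu_{\min},\mu_{\max}]$. So (3) gives the following.

(a) If $x_i^*=0$, then $\underline\mu_i^kx_i^k\le\mu_{\max}|x_i^k|\to0$. Indeed, the product is negative when $x_i^k<0$, and $\varphi'(-\rho_kx_i^k)\le1$ otherwise.

(b) If $x_i^*>0$, then $\rho_kx_i^k\to\infty$ by Lemma 1. Hence $\underline\mu_i^k\to0$ and $\underline\mu_i^kx_i^k\to0$.

(c) If $x_i^*<0$, then $\rho_kx_i^k\to-\infty$ by Lemma 1. Hence $\underline\mu_i^k\to\infty$ and $\underline\mu_i^kx_i^k\to-\infty$.

If (c) occurred for some $i$, the sum in (5) would tend to $-\infty$, whereas the left-hand side has a finite limit. Thus $x^*\ge0$ and, since $Ax^k=b$ for all $k$, we have $x^*\in\Omega$. By (a) and (b), passing to the limit in (5) gives $\langle\nabla f(x^*),x^*-z\rangle\le0$. This is (2). $\square$

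Theorem 1 contains [12, Theorem 3]. The strictly positive point assumed there is useful for a different purpose: it bounds the multiplier estimates. Under that hypothesis, (5) also yields stationarity in KKT form, without linear programming duality.

**Corollary 1.** *Suppose that Assumption 1 holds and that $\Omega$ contains a point $z>0$. Then $\{\underline\mu^k\}_{k\in K}$ is bounded, and for each of its limit points $\mu^*$ there is $\lambda^*\in\mathbb R^m$ such that*

$$\nabla f(x^*)=A^T\lambda^*+\mu^*,\qquad \mu^*\ge0,\qquad \mu_i^*x_i^*=0,\quad i=1,\dots,n.$$

*Proof.* By the equality in (5), $\langle\underline\mu^k,z\rangle$ differs from $\sum_i\underline\mu_i^kx_i^k$ by a quantity that converges for $k\in K$. By (a) and (b), it is therefore bounded above on $K$. Since $z>0$ and $\underline\mu^k>0$, the sequence $\{\underline\mu^k\}_{k\in K}$ is bounded.

A limit point $\mu^*$ is nonnegative, and (b) gives $\mu_i^*x_i^*=0$. Finally, if $Av=0$, then

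$$|\langle\nabla f(x^k)-\underline\mu^k,v\rangle|=|\langle B_kd_k,v\rangle|\le L\varepsilon_k\|v\|\to0.$$

So $\nabla f(x^*)-\mu^*$ is orthogonal to the null space of $A$, and hence lies in the range of $A^T$. $\square$

## 4 Final remarks

The results of Section 3 hold for every penalty function that satisfies (3), including the unmodified exponential. The feasibility argument of [12], which divides the gradient of $F_k$ by $\rho_k$, uses the quadratic growth of $\varphi$. Here it is enough that $\varphi'$ tends to infinity.

The proof of Theorem 1 does not depend on $\Omega$ being a polyhedron. Suppose that the bounds are replaced by finitely many constraints $c_i(x)\ge0$, with $c_i\in C^1(\mathbb R^n)$ concave, and that $c_i(x)$ replaces $x_i$ in Algorithm 1. For a feasible $z$, concavity gives

$$\langle\nabla c_i(x^k),x^k-z\rangle\le c_i(x^k)-c_i(z)\le c_i(x^k).$$

So the left-hand side of (5) is at most $\sum_i\underline\mu_i^kc_i(x^k)$. The proof of Lemma 1 shows that $\rho_k\to\infty$ whenever some $c_i(x^*)\ne0$, and (a)–(c) apply to the numbers $c_i(x^k)$. Thus (2) still holds, under Assumption 1 and with a nonempty feasible set. This covers the two-sided bounds $\ell\le x\le u$ mentioned in [12].

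Finally, some control of the matrices is necessary, even when a strictly positive feasible point exists. Take $n=2$, $f(x)=\frac12(x_1-1)^2$ and the single equality constraint $x_2=1$. Let $\mu_i^k=1$, $B_k=(k+1)I$ and $\varepsilon_k=2/(k+1)$. At $x^k=(0,1)$ the first component of $\nabla F_k$ is $-2$, so $d_k=(2/(k+1),0)$ and the test of Step 2 is passed for every $k$. The limit $(0,1)$ violates (2) for $z=(1,1)$. On the other hand, our proofs use $L$ only through the product $L\varepsilon_k$. They remain valid if the constant in Assumption 1 is replaced by numbers $L_k$ with $L_k\varepsilon_k\to0$.
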